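# Matching Complexity Bounds for Mixtures of Experts with Local Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azran and Meir bound the Rademacher complexity of a local gate by a quantity that grows quadratically with the norm of its center. We determine how far this bound can be improved. Consider the gates $\psi(\|w-x\|)$, with a bounded profile $\psi$ and an unrestricted center $w$. In the worst case over dimensions and samples of size $N$, their complexity is $\omega(N^{-1/2})+BN^{-1/2}$ up to universal constants. Here $B$ is the oscillation of $\psi$, and $\omega$ is its modulus of continuity in the *logarithm* of the distance.We then study balanced hierarchies of $K\le N$ constant experts with normalized gates, for a positive profile that vanishes at infinity. Their worst-case complexity is $\min\{1,\Omega(\sqrt{K/N})+\sqrt{K/N}\}$ up to a factor $O(\ln^{3/2}N)$, where $\Omega$ is the corresponding modulus of $\ln\psi$. Hierarchies with Student gates therefore generalize in every dimension without any norm constraint. With Gaussian or Laplace gates, the worst-case complexity does not tend to zero.

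## 1 Introduction

A mixture of experts (MoE) combines simple classifiers using weights that depend on the input, and a hierarchical mixture (HMoE) repeats this operation along a tree [9]. Azran and Meir [2] derived dimension-free risk bounds for both models. Their analysis covers *local gates* $a(\|w-x\|^2/2)$, with $a$ bounded and $L_a$-Lipschitz. For the class $\mathcal A$ of such gates with $\|w\|\le W$, they obtain

$$\hat R_N(\mathcal A)\le\frac{L_a}{\sqrt N}\Big(\frac{W^2}{\sqrt8}+W\bar x\Big),\qquad \bar x^2=\frac1N\sum_{n=1}^N\|x_n\|^2. \tag{1}$$

Both terms enter their model selection penalty. A gate is thus charged for its distance from the origin, although moving it does not change its shape. We ask when such a charge is necessary.

We answer this question with matching upper and lower bounds. Under the assumptions of [2], the quadratic term can be capped by a constant, while the term $W\bar x$ cannot be improved (Theorem 3). For an individual gate $a$, both terms can be replaced by a constant exactly when $a(e^u)$ is Lipschitz in $u$. This follows from a formula that holds for every bounded family of profiles and has no logarithmic factors (Theorem 2). For normalized gates the relevant condition moves from $a$ to $\ln a$, and the complexity grows with the square root of the number of experts, up to logarithms (Theorem 4).

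Earlier bounds without norm constraints are of three kinds. VC arguments cover radial functions of bounded variation, but depend on the dimension [12]. Reproducing kernel arguments are dimension-free, but require positive definiteness (see [14]), which no nonzero continuous profile of compact support has in all dimensions. Closest to our work, [13] constructs dimension-free covers for a class of kernels that includes compactly supported ones, at fixed width and with logarithmic losses. To our knowledge, no characterization for general profiles was known. Recent MoE bounds use other restrictions, such as locally private gates [1] or parametric covering numbers [7].

## 2 Preliminary results

Let $\sigma_1,\sigma_2,\ldots$ be independent uniform signs. For a bounded set $T\subset\mathbb R^n$, write $S(T)=\mathbf E\sup_{v\in T}\langle\sigma,v\rangle$. The empirical Rademacher complexity of a class $\mathcal F$ is

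$$\hat R_N(\mathcal F)=N^{-1}S\big(\{(f(x_n))_{n\le N}:f\in\mathcal F\}\big).$$

Our classes are defined on $\mathbb R^k$ for every $k$. We write $R_N^*(\mathcal F)$ for the supremum of $\hat R_N(\mathcal F)$ over all $k$ and all samples. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

Let the loss $\phi$ be $L_\phi$-Lipschitz, with $I[t\le0]\le\phi(t)\le\phi_{\max}$. Write $P_e(f)$ for the error probability of $f$ and $\hat E_\phi(f)$ for its empirical $\phi$-risk.

**Theorem 1 ([2], Theorem 1).** *With probability at least $1-\beta$ over an i.i.d. sample, all $f\in\mathcal F$ satisfy*

$$P_e(f)\le\hat E_\phi(f)+2L_\phi\hat R_N(\mathcal F)+3\phi_{\max}\sqrt{\ln(2/\beta)/(2N)}.$$

We use the contraction principle and the Sudakov–Fernique inequality, together with the following standard facts [10, 15].

- **(F1)** Deleting coordinates does not increase $S$. Also, $\mathbf E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$.
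- **(F2)** By Lévy's inequality, $\mathbf E\max_j\sup_{v\in T}|\sum_{i\le j}\sigma_iv_i|\le4S(T)+2\sup_{v\in T}\|v\|$.
- **(F3)** If $\|v\|\le\rho$ on $T$ and $Z=\sup_{v\in T}\langle\sigma,v\rangle$, then $\mathbf P(Z>\mathbf EZ+t)\le e^{-t^2/(8\rho^2)}$ (see [4]).
- **(F4)** The $\Lambda$-Lipschitz functions from an interval of length $l$ to $[-1,1]$ have a uniform $\epsilon$-cover of log-size at most $C(1+\Lambda l)/\epsilon$.

The next lemma allows the shape of a function to vary along with its linear parameter. It is a routine Gaussian comparison, in the spirit of the chain rules in [5, 8], and is proved in the appendix. We write $\mathcal N$ for covering numbers and $\xi$ for a standard Gaussian vector.

**Lemma 1.** *Let $(\mathcal G,d)$ be a bounded pseudometric space. Suppose that $y:\Theta\to\mathbb R^n$ and $v:\Theta\times\mathcal G\to\mathbb R^n$ satisfy*

$$\|v(\theta,g)-v(\theta',g')\|\le\|y(\theta)-y(\theta')\|+d(g,g').$$

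*Then*

$$S\big(v(\Theta\times\mathcal G)\big)\le C\,\mathbf E\sup_\theta\langle\xi,y(\theta)\rangle+C\int_0^\infty\sqrt{\ln\mathcal N(\mathcal G,d,\epsilon)}\,d\epsilon.$$

## 3 Local Gates

We describe a gate as a function of the distance. The gate $a$ of [2] corresponds to $\psi(r)=a(r^2/2)$.

**Definition 1 (Profiles).** *Let $\mathcal P$ be a nonempty, uniformly bounded family of functions $\psi:[0,\infty)\to\mathbb R$. Its class of local gates is*

$$\mathcal A(\mathcal P)=\{x\mapsto\psi(\|w-x\|):\psi\in\mathcal P,\ w\in\mathbb R^k\}.$$

*Set $B=\sup_{\psi,r}\psi(r)-\inf_{\psi,r}\psi(r)$, and*

$$\omega(\delta)=\sup\{|\psi(r)-\psi(r')|:\psi\in\mathcal P,\ 0<r\le r'\le e^\delta r\},$$

$$q_N=\sup_{r_1,\ldots,r_N>0}\ \mathbf E\sup_{\psi\in\mathcal P}\frac1N\sum_{n=1}^N\sigma_n\psi(r_n).$$

The number $q_N$ measures the cost of learning the profile when the center is known. It is zero for a single profile. A nonincreasing function is a constant plus a mixture of thresholds, so (F2) gives $q_N\le CB/\sqrt N$ for any family of nonincreasing profiles. This includes a nonincreasing profile with a learned width, $\mathcal P=\{\psi(\cdot/s):s>0\}$.

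The following construction shows why ratios of distances are the relevant scale.

**Lemma 2.** *Let $0<r\le r'\le e^{1/\sqrt n}r$. There are points $x_1,\ldots,x_n\in\mathbb R^{n+1}$ with the following property. For every $\varepsilon\in\{\pm1\}^n$, some center $w_\varepsilon$ is at distance $r$ from $x_i$ when $\varepsilon_i=1$, and at distance $r'$ when $\varepsilon_i=-1$.*

*Proof.* Put $\mu=(r^2+r'^2)/2$ and $\Delta=(r'^2-r^2)/2$. Then $\Delta/\mu=\tanh\ln(r'/r)\le n^{-1/2}$, so $\alpha=\Delta/\sqrt{2\mu}$ satisfies $n\alpha^2\le\mu/2$. For orthonormal $e_0,\ldots,e_n$, take

$$x_i=\sqrt{\mu/2}\,e_i,\qquad w_\varepsilon=\sqrt{\mu/2-n\alpha^2}\,e_0+\alpha\sum_{i=1}^n\varepsilon_ie_i.$$

Then $\|w_\varepsilon-x_i\|^2=\mu-\varepsilon_i\Delta$. □

This sample has a single scale. A general sample may contain nested clusters at arbitrarily many scales, and the main task is to show that this does not increase the order of the complexity.

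## 4 Complexity bounds for mixtures with local gates

We first work under a normalization, which will be removed in Theorem 2.

**Assumption 1.** *(i) All profiles satisfy $|\psi|\le1$. (ii) For $r,r'>0$, they satisfy $|\psi(r)-\psi(r')|\le|\ln(r/r')|$. (iii) For $n\le N$, we have $q_n\le n^{-1/2}$.*

Fix a point $o$, which we call an anchor. We consider gates that are flattened below some scale, and whose center is close to the anchor on that scale:

$$\mathcal V_o=\Big\{\big(\psi(\max\{\|w-x_n\|,t\})\big)_{n\le N}:\ \psi\in\mathcal P,\ t\in2^{\mathbb Z},\ \|w-o\|\le6t\Big\}.$$

The next lemma, proved in the appendix, controls all scales around one anchor simultaneously.

**Lemma 3.** *Under Assumption 1, the restriction of $\mathcal V_o$ to any set $I$ of sample indices satisfies $S(\mathcal V_o|_I)\le C\sqrt{|I|}$.*

Using every sample point as an anchor would cost a factor $\sqrt{\ln N}$. We avoid it by approaching the center through balls that contain fewer and fewer points.

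**Lemma 4.** *Under Assumption 1, every sample satisfies $\hat R_N(\mathcal A(\mathcal P))\le C/\sqrt N$.*

*Proof.* We first consider centers $w$ that are not sample points. Write $r_n=\|w-x_n\|$. For $0\le j\le J=\lceil\log_2N\rceil$, let $m_j=\lceil N2^{-j}\rceil$. Let $\rho_j$ be the $m_j$-th smallest of the $r_n$, and let $t_j\in2^{\mathbb Z}$ satisfy $t_j\le\rho_j<2t_j$. Then

$$\#\{n:r_n<t_j\}<N2^{-j}. \tag{2}$$

*Anchors.* We use a Vitali-type selection. List the $m_j$-element sets of indices in order of increasing diameter. Keep a set whenever it is disjoint from those already kept. Choose one point from each kept set, and call the resulting collection $O_j$. It does not depend on $w$, and $|O_j|\le2^j$.

The $m_j$ nearest neighbors of $w$ have diameter at most $2\rho_j$. They therefore meet a kept set of diameter at most $2\rho_j$. It follows that some $o\in O_j$ satisfies

$$\|w-o\|\le3\rho_j\le6t_j. \tag{3}$$

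*The chain.* Put $v^j_n=\psi(\max\{r_n,t_j\})$. Then $v^J$ is the vector of gate values, and $v^0\in\mathcal V_o$ for the unique $o\in O_0$.

Let $j_1<j_2<\cdots$ be the indices at which $t_j<t_{j-1}$. Set $j_0=0$ and $\tau_\ell=t_{j_\ell}$. Then $j_\ell\ge\ell$ and $\tau_\ell\le\tau_{\ell-1}/2$, and

$$v^J=v^0+\sum_{\ell\ge1}u^\ell,\qquad u^\ell=v^{j_\ell}-v^{j_\ell-1}.$$

Choose $o\in O_{j_\ell}$ by (3). The increment $u^\ell$ is a difference of two members of $\mathcal V_o$. It is supported on $\{n:r_n<t_{j_\ell-1}\}$, so (2) gives $\|u^\ell\|^2\le8N2^{-j_\ell}$.

We also need a bound on its support that depends only on $o$ and $\ell$. Since $t_{j_\ell-1}=\tau_{\ell-1}$ and $\|w-o\|\le3\tau_{\ell-1}$, the support lies in

$$\{n:\|x_n-o\|<4\tau_{\ell-1}\}\subset\{n:r_n<7\tau_{\ell-1}\}.$$

For $\ell\ge4$ we have $7\tau_{\ell-1}<\tau_{\ell-4}$, so by (2) these sets have at most $N2^{4-\ell}$ elements. For $\ell<4$ this is trivial. Hence $u^\ell$ is supported on $I(o,\ell)$, defined as the largest set of the form $\{n:\|x_n-o\|<R\}$ with at most $N2^{4-\ell}$ elements.

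*Summation.* For $1\le\ell\le j\le J$ and $o\in O_j$, let $T(j,\ell,o)$ consist of the vectors in $\mathcal V_o-\mathcal V_o$ that are supported on $I(o,\ell)$ and have squared norm at most $8N2^{-j}$. Let $Z_{j,\ell,o}$ be the supremum of $\langle\sigma,u\rangle$ over this set. Lemma 3 gives

$$\mathbf EZ_{j,\ell,o}\le C\sqrt{N2^{-\ell}}.$$

Put $V_j=\max_{\ell,o}(Z_{j,\ell,o}-\mathbf EZ_{j,\ell,o})_+$. This is a maximum of at most $j2^j$ variables, so (F3) gives $\mathbf EV_j\le C\sqrt{jN2^{-j}}$. A chain uses each $\ell$ and each $j$ at most once. Consequently, for all $w$ and $\psi$ simultaneously,

$$\langle\sigma,v^J-v^0\rangle\le C\sum_{\ell\ge1}\sqrt{N2^{-\ell}}+\sum_{j=1}^JV_j.$$

The right side has expectation at most $C\sqrt N$. Lemma 3 handles $v^0$.

Finally, let $w$ be a sample point, and approximate it by other centers. The gate values converge at all $x_n\ne w$. At the points $x_n=w$ they change by a common number of modulus at most 2. Partition the indices into groups $I$ of coincident points. The additional cost is at most $2\mathbf E\max_I|\sum_{n\in I}\sigma_n|\le2\sqrt N$. □

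We can now state the main result.

**Theorem 2.** *For every uniformly bounded family of profiles and every $N\ge1$,*

$$R_N^*(\mathcal A(\mathcal P))\asymp q_N+\omega(N^{-1/2})+\frac{B}{\sqrt N}.$$

*The lower bound already holds in dimension $N+1$.*

*Proof.* Write $\delta=N^{-1/2}$. Fixing the center gives the lower bound $q_N$. Lemma 2 gives the lower bound $\omega(\delta)/2$. A sample of $N$ coincident points gives $B/\sqrt{8N}$, by (F1).

For the upper bound, subtract a common constant so that $0\le\psi\le B$. Replace each function $u\mapsto\psi(e^u)$ by its linear interpolant on the grid $\delta\mathbb Z$, keeping $\psi(0)$. Values change by at most $\omega(\delta)$, and the interpolants are $\omega(\delta)/\delta$-Lipschitz. The new family satisfies $\tilde q_N\le q_N+\omega(\delta)$.

For $n\le N$, repeat each of $n$ given distances $m=\lfloor N/n\rfloor$ times. Jensen's inequality and (F1) give $N\tilde q_N\ge\sqrt{m/2}\,n\tilde q_n$. Since $m\ge N/(2n)$, we obtain $\sqrt n\,\tilde q_n\le2\sqrt N\,\tilde q_N$.

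The new family therefore satisfies Assumption 1 after division by $B+2\sqrt N(q_N+\omega(\delta))$. (If this number is zero, there is nothing to prove.) Lemma 4 completes the proof. □

**Corollary 1.** *Let $\mathcal P$ consist of one bounded profile $\psi$, or of all dilates of one bounded nonincreasing profile. Then*

$$R_N^*\asymp\omega(N^{-1/2})+B/\sqrt N.$$

*In particular, $R_N^*\to0$ if and only if $u\mapsto\psi(e^u)$ is uniformly continuous, and $R_N^*=O(N^{-1/2})$ if and only if this function is Lipschitz.*

The last equivalence follows from $\omega(t)\le\lceil t/\delta\rceil\,\omega(\delta)$ by letting $\delta\to0$. For a differentiable gate in the notation of [2], the Lipschitz condition reads $\sup_t t|a'(t)|<\infty$.

*Remark 1.* The Gaussian, Laplace, triangular and Epanechnikov profiles all have $R_N^*\asymp N^{-1/2}$, even when both the center and the width are learned. For $\psi(r)=(1-r^2)_+^\alpha$ with fixed $0<\alpha<1$, the order is $N^{-\alpha/2}$. The gate $a(t)=\sin^2t$ is bounded and Lipschitz, yet its complexity $R_N^*$ stays bounded away from zero.

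We next return to the norm-constrained class in (1).

**Theorem 3.** *Let $a$ be $L_a$-Lipschitz with $|a|\le\mathcal M_{\mathcal A}$, and let $\mathcal A=\{a(\|w-\cdot\|^2/2):\|w\|\le W\}$. Every sample satisfies*

$$\hat R_N(\mathcal A)\le C\min\Big\{\mathcal M_{\mathcal A},\ \frac{L_aW\bar x+\min\{L_aW^2,\mathcal M_{\mathcal A}\}}{\sqrt N}\Big\}.$$

*For every $N$ and all positive $L_a,\mathcal M_{\mathcal A},W,\bar x$, some such $a$ and some sample in $\mathbb R^{N+1}$ attain this bound up to a universal constant.*

*Proof.* Rescale the values and the space so that $L_a=\mathcal M_{\mathcal A}=1$. In view of (1) and the trivial bound $\hat R_N\le1$, it suffices to prove $\hat R_N\le C(1+W\bar x)/\sqrt N$. The points with $\|x_n\|\ge W$ contribute at most $CW\bar x/\sqrt N$, by (1) applied to that subsample.

At the other points, put $y_n(w)=\|x_n\|^2/2-\langle w,x_n\rangle$, so that $|y_n|\le2W\|x_n\|$. The gate equals $g(y_n)$, where $g=a(\|w\|^2/2+\cdot)$ extends to a 1-Lipschitz function from $\mathbb R$ to $[-1,1]$.

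Give these functions the norm $\|g\|_*=\sup_y|g(y)|/(1+|y|)$. Apply (F4) on each block $2^i\le1+|y|<2^{i+1}$, at accuracy $2^i\epsilon$. Blocks with $2^i\epsilon\ge1$ need no cover. Thus $\ln\mathcal N\le C\epsilon^{-1}\ln(2/\epsilon)$ for $\epsilon\le1$. Lemma 1, with

$$d(g,g')=\|g-g'\|_*\Big(\sum_n(1+2W\|x_n\|)^2\Big)^{1/2},$$

gives the required bound.

For the lower bound, take $x_n=\bar xe_n$. Let $a(t)$ be $(W^2+\bar x^2)/2-t$, clipped to $[-1,1]$. The centers $WN^{-1/2}\sum_n\sigma_ne_n$ give $\hat R_N\ge\min\{1,W\bar x/\sqrt N\}$. The two centers $0$ and $We_0$ give $\hat R_N\ge\min\{1,W^2/2\}/\sqrt{8N}$. □

These results pass directly to the mixtures $f=\sum_{m\le M}a_mh_m$ of [2], whose gates and experts are chosen independently. Let the experts belong to a class $\mathcal H$ bounded by $\mathcal M_{\mathcal H}$. Additivity over $m$, the identity $4ah=(a+h)^2-(a-h)^2$ and contraction give

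$$\hat R_N(\mathcal F)\le2M\big(\mathcal M_{\mathcal H}\hat R_N(\mathcal A)+\mathcal M_{\mathcal A}\hat R_N(\mathcal H)\big). \tag{4}$$

If $\mathcal H$ contains the constant 1, additivity also gives $\hat R_N(\mathcal F)\ge M\hat R_N(\mathcal A)$. The lower bounds above then hold for the mixture with an additional factor $M$.

## 5 Hierarchical Mixtures with Normalized Gates

Local gates are often normalized to sum to one, as with the Gaussian gates of [16]. Normalization makes the tail of the profile important, since the ratio of two tiny values can decide which expert is used.

**Definition 2 (Normalized hierarchy).** *Fix $\psi:[0,\infty)\to(0,\infty)$ and a balanced $M$-ary tree of depth $D\ge1$, with $M\ge2$ and $K=M^D$ leaves. Each internal node weights its children by*

$$a_m(x)=\frac{e^{b_m}\psi(\|w_m-x\|)}{\sum_{j=1}^Me^{b_j}\psi(\|w_j-x\|)},$$

*using its own unrestricted centers $w_m$ and offsets $b_m$. Each leaf holds a constant in $[-1,1]$. Denote the resulting class by $\mathcal F_{M,D}$, and set*

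$$\Omega(\delta)=\sup\{|\ln\psi(r)-\ln\psi(r')|:0<r\le r'\le e^\delta r\}\in[0,\infty].$$

As in [6], we use covers that are uniform over the sample to obtain a square root dependence on the number of components. The parameter space is now unbounded, but the following lemma, proved in the appendix, still provides a small cover.

**Lemma 5.** *Suppose that $u\mapsto\ln\psi(e^u)$ is $p$-Lipschitz, with $p\ge1$. For every sample and $0<\eta\le1$, the gate vectors of one node have an $\eta$-cover in the metric $\max_n\sum_m|a_m(x_n)-a_m'(x_n)|$ of log-size at most $CMp^2\eta^{-2}\ln(2MN)$.*

**Theorem 4.** *Let $K\le N$ and $\delta=\sqrt{K/N}$. Then*

$$R_N^*(\mathcal F_{M,D})\le C\big(\Omega(\delta)+\delta\big)\ln^{3/2}N.$$

*If $\psi(r)\to0$ as $r\to\infty$, then also*

$$R_N^*(\mathcal F_{M,D})\ge\max\Big\{\frac16\tanh\frac{\Omega(\delta)}2,\ \frac\delta2\Big\}\ge c\min\{1,\Omega(\delta)+\delta\}.$$

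*Proof.* For the upper bound we may assume $\Omega(\delta)<\infty$. Call $b_m+\ln\psi(\|w_m-x\|)$ the score of a gate. Changing every score by at most $t$ changes a gate vector by at most $2t$ in $\ell_1$. Since all subtrees are bounded by 1, errors of $\eta_l$ in the gate vectors at level $l$ change the output by at most $\sum_l\eta_l$.

Interpolate $\ln\psi(e^u)$ linearly on $\delta\mathbb Z$, keeping $\psi(0)$. This changes the output by at most $2D\Omega(\delta)$, where $D\le\log_2N$. Lemma 5 now applies with $p=1+\Omega(\delta)/\delta$.

Cover each of the $M^{l-1}$ nodes at level $l\in\{1,\ldots,D\}$ with accuracy $\eta_l=c\epsilon2^{-(D-l)/4}$. Round the leaves to accuracy $\epsilon/2$. For $\epsilon\le1$, this gives an $\epsilon$-cover of the outputs, uniform over the sample, with

$$\ln\mathcal N(\epsilon)\le\frac{Cp^2\ln N}{\epsilon^2}\sum_{l=1}^DM^l2^{(D-l)/2}+\frac{CK}{\epsilon}\le\frac{CKp^2\ln N}{\epsilon^2}.$$

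Dudley's bound states that $\hat R_N\le4\alpha+12N^{-1/2}\int_\alpha^1\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon$ (see [3]). Taking $\alpha=1/N$ gives $Cp\delta\ln^{3/2}N$, which proves the upper bound.

For the lower bound, put $n=\lfloor N/K\rfloor$ and fix $0<r\le r'\le e^\delta r$. Since $\delta\le n^{-1/2}$, Lemma 2 applies. Two gates with centers $w_\varepsilon,w_{-\varepsilon}$, zero offsets and experts $+1,-1$ produce the output

$$\varepsilon_i\,\frac{\psi(r)-\psi(r')}{\psi(r)+\psi(r')}$$

at $x_i$. They therefore realize every labeling of $n$ points with margin $\tanh(|\ln\psi(r)-\ln\psi(r')|/2)$.

The tree contains $M^{D-1}\lfloor M/2\rfloor\ge K/3$ disjoint pairs of sibling leaves. Give each pair its own copy of this configuration, and set all offsets to zero. At each lowest node, translate the copies far apart. Place the center of an unpaired leaf far from all of them.

Now proceed upward. At each node, translate the point sets of its subtrees far apart, together with their centers. Put the $m$-th center of the node at a point of the $m$-th set. The profile is positive and vanishes at infinity, and there are only finitely many labelings. The separations can thus be chosen so that the output at every point is arbitrarily close to the output of its own pair.

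This construction uses between $N/6$ and $N$ points. By (F1), taking the supremum over $r,r'$ gives $R_N^*\ge\frac16\tanh(\Omega(\delta)/2)$.

Finally, use the same separation argument with $n$ coincident points for each leaf. Choose each expert to be the sign of the sum of its $\sigma_i$. This gives $R_N^*\ge K\sqrt{n/2}/N\ge\delta/2$. □

*Remark 2.* The Student profile $\psi(r)=(1+r^2)^{-p/2}$ has $\Omega(\delta)=p\delta$. For $p\ge1$, its complexity is $\min\{1,p\sqrt{K/N}\}$ up to the logarithmic factor. The upper bound remains valid if every gate learns its own width $s$. Indeed,

$$(1+\|w-x\|^2/s^2)^{-p/2}=s^p\,\|(w,s)-(x,0)\|^{-p}.$$

The factor $s^p$ is absorbed by the offset. Theorem 4 then applies in $\mathbb R^{k+1}$ to the profile $r^{-p}$, whose value at zero is never used.

*Remark 3.* The Gaussian and Laplace profiles have $\Omega(\delta)=\infty$ for every $\delta>0$. Without normalization, a mixture of two constant experts with these gates has complexity $O(N^{-1/2})$. With normalization, $R_N^*\ge1/6$ for every $N\ge2$.

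## 6 Risk bounds without norm parameters

In [2], the preset radius $W$ is removed by a union bound, which leaves the norms of the learned centers in the penalty. For the following classes, Theorem 1 can be applied directly, using (4) with Corollary 1, or Remark 2.

**Corollary 2.** *Consider one of the following classes, in any dimension.*

*(i) Unnormalized mixtures of $M$ experts from a class $\mathcal H$ bounded by 1. The profile is nonincreasing, takes values in $[0,1]$, and is $\Lambda$-Lipschitz in $\ln r$. Put $\Gamma=M\big((1+\Lambda)/\sqrt N+\hat R_N(\mathcal H)\big)$.*

*(ii) Normalized balanced hierarchies of $K\le N$ constant experts in $[-1,1]$, with Student gates of exponent $p\ge1$. Put $\Gamma=p\sqrt{K/N}\ln^{3/2}N$.*

*With probability at least $1-\beta$, every member of the class, with arbitrary centers and widths, satisfies*

$$P_e(f)\le\hat E_\phi(f)+CL_\phi\Gamma+3\phi_{\max}\sqrt{\ln(2/\beta)/(2N)}.$$

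## 7 Discussion

The worst-case cost of learning the center of a local gate is determined by how the gate responds to a small relative change of distance. The absolute change in its value matters for unnormalized gates, and the relative change matters for normalized gates. These criteria identify when the norm penalties of [2] can be dropped.

The lower bounds use a dimension that grows with $N$, so they concern dimension-free bounds such as (1). Better estimates can hold in a fixed dimension. We have not optimized the universal constants, and (1) may be numerically smaller for small radii. We do not know whether the logarithmic factor in Theorem 4 can be removed.

## A Proofs of the remaining lemmas

**Proof of Lemma 1.** Let $d_0$ be the diameter of $\mathcal G$. For $i\ge0$, let $\pi_i(g)$ be a nearest point to $g$ in a minimal $2^{-i}d_0$-net. Using independent standard Gaussians indexed by levels and net points, define

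$$Y_g=\sum_{i\ge0}2^{-i}d_0\,\xi_{i,\pi_i(g)}.$$

Its expected supremum is at most a constant times the entropy integral.

If $d(g,g')>0$, choose $i$ with $2^{1-i}d_0<d(g,g')\le2^{2-i}d_0$. Then $\pi_i(g)\ne\pi_i(g')$, so $\mathbf E(Y_g-Y_{g'})^2\ge d(g,g')^2/8$. Taking $Y$ independent of $\xi$, the increments of $\sqrt2\langle\xi,y(\theta)\rangle+4Y_g$ dominate those of $\langle\xi,v(\theta,g)\rangle$. Apply Sudakov–Fernique, and use that a Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one. □

**Proof of Lemma 3.** Take $o=0$, write $d_n=\|x_n\|$, and consider only indices in $I$. For $t=2^i$, decompose

$$\psi(\max\{\|w-x_n\|,t\})=v_n+\begin{cases}\psi(\max\{\|w\|,t\}),&d_n<t,\\ \psi(d_n),&d_n\ge t.\end{cases}$$

Order the points by $d_n$. The second term is a bounded constant on an initial segment, and equals $\psi(d_n)$ on the remaining segment. By (F2) and Assumption 1(iii), it contributes at most $C\sqrt{|I|}$.

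The remainder $v_n$ vanishes when $d_n=0$. Divide the other indices into shells $I_l=\{n:2^l\le d_n<2^{l+1}\}$. Fix $i$ and $l$, and put $\eta=2^{-|i-l|}$. On $I_l$ we write

$$v_n=g(z_n+y_n(w))-g(z_n),$$

with the following choices.

*Case 1: $l<i$.* Take

$$z_n=0,\qquad y_n=\frac{d_n^2-2\langle w,x_n\rangle}{t^2},\qquad g(y)=\psi\Big(t\sqrt{\max\{\|w\|^2/t^2+y,1\}}\Big).$$

*Case 2: $l\ge i$.* Since $\|w\|\le6t$, we have $\max\{\|w-x_n\|,t\}\ge d_n/7$. We may therefore take

$$z_n=\frac{d_n^2}{4^l},\qquad y_n=\frac{\|w\|^2-2\langle w,x_n\rangle}{4^l},\qquad g(y)=\psi\big(\max\{2^l\sqrt{y_+},\,t,\,2^l/7\}\big).$$

In both cases $0\le z_n\le4$ and $|y_n|\le60\eta$. The function $g$ is bounded by 1 and is 25-Lipschitz, so $|v_n|\le1500\eta$. The inequality $\mathbf E\|\sum_n\xi_nx_n\|\le(\sum_nd_n^2)^{1/2}$ gives

$$\mathbf E\sup_{\|w\|\le6t}\sum_{n\in I_l}\xi_ny_n(w)\le60\eta\sqrt{|I_l|}.$$

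Enlarge the class by letting $g$ range independently of $w$ over all 25-Lipschitz functions from $[-64,64]$ to $[-1,1]$. Then

$$|v_n(w,g)-v_n(w',g')|\le25|y_n(w)-y_n(w')|+\min\{2\|g-g'\|_\infty,3000\eta\}.$$

Let $Z_{i,l}$ be the supremum of $\sum_{n\in I_l}\sigma_nv_n$. Lemma 1 and (F4) give

$$\mathbf EZ_{i,l}\le C\sqrt{|I_l|}\Big(\eta+\int_0^{C\eta}\epsilon^{-1/2}d\epsilon\Big)\le C\sqrt{\eta|I_l|}.$$

By (F3), the same bound holds for the $L^2$ norm of $(Z_{i,l})_+$. Bound the supremum over $i$ by an $\ell_2$ sum, and apply the inequalities of Jensen, Minkowski and Young:

$$\mathbf E\sup_i\sum_lZ_{i,l}\le C\Big[\sum_{i\in\mathbb Z}\Big(\sum_l2^{-|i-l|/2}\sqrt{|I_l|}\Big)^2\Big]^{1/2}\le C\sqrt{|I|}.\qquad\square$$

**Proof of Lemma 5.** Put $\gamma=c\eta/p$, with $c$ sufficiently small.

*Directions.* We recall the perceptron covering argument of [17]. Let $u,u_1,\ldots,u_N$ have norm at most 1, and start from $z=0$. Whenever $|\langle u-z,u_n\rangle|>\gamma$, add $\gamma u_n$ to $z$ with the sign of this inner product. Each step reduces $\|u-z\|^2$ by more than $\gamma^2$. Hence the vectors $(\langle u,u_n\rangle)_n$ have a uniform $\gamma$-cover of size at most $(2N+1)^{1/\gamma^2}$.

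*One center.* We describe $w$ relative to its nearest sample point $o$, as is done in terminal embeddings [11]. Write $s=\|w-o\|$, $d_n=\|x_n-o\|$ and $r_n=\|w-x_n\|$. Then $r_n\ge\max\{s,d_n/2\}$. There are three cases.

1. If $s=0$, then $r_n=d_n$ for all $n$.
2. Suppose $s>0$ and no $d_n$ lies in $[\gamma s,s/\gamma]$. Up to relative error $\gamma$, the distance $r_n$ equals $s$ on $I=\{n:d_n<\gamma s\}$, and equals $d_n$ elsewhere. For each $o$, there are at most $N$ possible sets $I$.
3. Otherwise some $d_i$ lies in $[\gamma s,s/\gamma]$. Round $s$ to the grid $d_ie^{\gamma\mathbb Z}$, which requires at most $C\gamma^{-1}\ln(1/\gamma)$ choices for each $i$. Approximate the cosines $\theta_n$ in $r_n^2=s^2+d_n^2-2sd_n\theta_n$ by the cover above. The error in $r_n^2$ is at most $C\gamma(s^2+sd_n)\le3C\gamma r_n^2$.

In every case the score vector is within $Cp\gamma$, in each coordinate, of a vector

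$$z+b\,\mathbf 1_I+b'\,\mathbf 1_{I^c},\qquad b,b'\in\mathbb R.$$

Here the pair $(z,I)$ belongs to a fixed list of log-size at most $C\gamma^{-2}\ln(2N)$.

*Offsets.* Fix one pair from this list for each of the $M$ gates. All differences of approximate scores are now affine functions of $2M$ real parameters. At every sample point, compare every such difference with all multiples of $\gamma$ of modulus at most $\ln(M/\gamma)+1$. This gives $H\le CNM^2\gamma^{-1}\ln(M/\gamma)$ affine inequalities. They have at most $(H+1)^{2M}$ possible outcome patterns.

Two parameter vectors with the same pattern share a maximizing gate at each sample point. Subtract its score. Every other score then either differs by at most $\gamma$ between the two vectors, or is below $-\ln(M/\gamma)$ in both. Gates of the latter kind have total weight at most $\gamma$. The two gate vectors therefore differ by at most $C\gamma$ in $\ell_1$.

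Choose one representative for each pattern and each choice of the $M$ pairs. The resulting cover has radius $Cp\gamma\le\eta$, and its log-size is at most

$$CM\gamma^{-2}\ln(2N)+2M\ln(H+1)\le CMp^2\eta^{-2}\ln(2MN).\qquad\square$$
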